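# Paying for the Dimension Once: Non-Stationary Reinforcement Learning in Metric Spaces under Smooth Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in Lipschitz Markov decision processes (MDPs) whose rewards and dynamics change over time. Existing methods forget old data, so the covering dimension $d$ of the state-action space enters the price of every change. We show that this can be avoided when the change is simpler than the MDP. Split the change into a gradual part of size $\Delta$, taken from a class of dimension $b$, and an arbitrary remainder of total variation $\Delta_0$. Hölder drift of order $\alpha$ has $b=d/\alpha$, and parametric drift has $b=0$. Up to a factor $K^{o(1)}$, the minimax dynamic regret over $K$ episodes is
$$K^{\frac{d+1}{d+2}}+\Delta^{\frac1{b+3}}K^{\frac{b+2}{b+3}}+\Delta_0^{\frac1{d+3}}K^{\frac{d+2}{d+3}}.$$
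One algorithm attains this rate, with polynomial dependence on the horizon and no knowledge of $\Delta$ or $\Delta_0$. It replaces kernel averages by signed combinations of old and recent samples. The main tool is an extension of greedy graph spanners to graphs whose nodes carry vectors.

## 1 Introduction

An agent in a changing environment must decide what to do with old observations. Sliding windows, discounting and restarts all give the same answer, which is to discard them. In a continuous space this is expensive. An $\epsilon$-accurate model takes about $\epsilon^{-d-2}$ episodes to build, and it is rebuilt each time the environment moves by $\epsilon$. The cost is the same when the only thing that moves is one number, such as the speed of the wind.

We ask whether the cost of non-stationarity is set by the complexity of the environment or by the complexity of its change. We show that the two costs add. The agent pays the stationary price of the MDP once, and then pays for tracking as if the rest of the MDP were known. This holds when the dynamics drift, the noise is unknown and state-dependent, and the initial states form an arbitrary fixed sequence.

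**Related work** Domingues et al. (2021) introduced this setting and the algorithm KeRNS, which averages data with a non-negative space-time kernel. For total variation $\Delta$, they obtain regret $\Delta^{1/3}K^{(2d+2)/(2d+3)}$ or $\Delta^{1/2}K^{(2d+1)/(2d+2)}$. They suggest building knowledge about the changes into the kernel, and they name high-dimensional environments as a goal.

For unstructured change, the optimal bandit rate is $\Delta^{1/(d+3)}K^{(d+2)/(d+3)}$. See Suk and Kpotufe (2023) for continuous contexts and Nguyen et al. (2025) for one-dimensional actions. It is also the natural rate for restarted Q-learning on a net (Song and Sun, 2019; Mao et al., 2021; Wei and Luo, 2021). In all these bounds, $d$ appears in the drift term.

Other works assume smoothness in time (Jia et al., 2023), or a linear or RKHS model for the whole environment (Touati and Vincent, 2020; Iten et al., 2026). Semiparametric bandits (Krishnamurthy et al., 2018) allow a drift common to all actions, which never needs to be tracked. We know of no earlier regret bound, even for bandits, that combines a merely Lipschitz environment with a tracking rate set by the spatial smoothness of its drift.

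**Contributions** We determine the minimax exponents for the split above (Theorems 2 and 3). The first and third terms have familiar exponents. The second term, and the absence of any interaction between $d$ and $\Delta$, are new. We also show that non-negative averages cannot estimate at the required rate (Proposition 1).

Our estimator is a form of difference-in-differences, related to fixed-effect regression on networks (Jochmans and Weidner, 2019). A generic linear analysis is not enough, since with $N$ parameters it amplifies the discretization error by $\sqrt N$ (Lattimore et al., 2020). Lemma 1 reduces this factor to $K^{o(1)}$. A second new device, optimism that increases along the episode, lets us plan with the resulting models without paying for the dimension of the next state.

We borrow several ideas:

- greedy spanners (Althöfer et al., 1993), bundles of spanners (Koutis, 2014) and barycentric spanners (Awerbuch and Kleinberg, 2008);
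- the density argument of Erdős and Simonovits (1970) and Maurey's sampling argument (Pisier, 1981);
- the separation of data by accuracy level (Auer, 2002);
- the profile counting of Zhang et al. (2024), applied to changing rewards by Tiapkin et al. (2025);
- random replays at several scales (Auer et al., 2019; Wei and Luo, 2021).

## 2 Setting

**Notation** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the sup norm, and $\mathbb W_1$ for the associated Wasserstein distance. We assume $K\ge16$ and set $\iota=C\log(2pHK)$ for a large numerical constant $C$. The symbol $\lesssim$ hides a factor
$$\exp\big(C'\sqrt{\log K}\,\log\log K\big)\log^{C'}(2H),$$
where $C'$ depends only on the constants $p,s,C_0,L_r,L_p$ below. Partitions, greedy actions and couplings are taken to be measurable.

**Non-stationary MDPs** There are $K$ episodes of $H$ steps. The state space is $\mathcal X\subseteq[0,1]^p$, the action space is $\mathcal A$, and $\mathcal Z=\mathcal X\times\mathcal A$. Playing $z\in\mathcal Z$ at step $h$ of episode $k$ yields a reward $\tilde r\in[0,1]$ and a next state $x'\sim P_h^k(z)$. Let
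$$f_h^k(z)=\big(r_h^k(z),\mu_h^k(z)\big)\in[0,1]^{p+1}$$
be the mean of the observation $Y=(\tilde r,x')$. Let $\nu_h^k(z)$ be the law of the noise $x'-\mu_h^k(z)$. All these objects are unknown.

**Dynamic regret** The MDPs and the initial states $x_1^k$ are arbitrary and fixed in advance. Let $V_{k,h}^\pi$ and $V_{k,h}^*$ be the value of a policy $\pi$ and the optimal value in the MDP of episode $k$. If $\pi_k$ is the policy for episode $k$, then
$$\mathrm{gap}_k=V_{k,1}^*(x_1^k)-V_{k,1}^{\pi_k}(x_1^k),\qquad \mathcal R(K)=\sum_{k=1}^K\mathrm{gap}_k .$$

**Assumptions** We use the regularity conditions of Domingues et al. (2021), specialized to Euclidean states.

**Assumption 1.** The space $\mathcal Z$ has a known metric $\rho$ whose $\epsilon$-covering number is at most $C_0\epsilon^{-d}$ for $\epsilon\le1$.

**Assumption 2.** With respect to $\rho$, each $r_h^k$ is $L_r$-Lipschitz and each $P_h^k$ is $L_p$-Lipschitz in $\mathbb W_1$.

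**Assumption 3.** Each $V_{k,h}^*$ is $L$-Lipschitz on $\mathcal X$.

The constants in these assumptions are known. Assumption 2 makes $\mu_h^k$ $L_p$-Lipschitz and $\nu_h^k$ $2L_p$-Lipschitz.

**Definition 1 (drift dimension).** A class $\mathcal G$ of functions $\mathcal Z\to[-C_0,C_0]$ has drift dimension $b\le d$ if the following holds for every $\epsilon\le1$. We are given a partition of $\mathcal Z$ into at most $C_0\epsilon^{-b}$ regions and a map $\phi:\mathcal Z\to[-1,1]^s$. On each region, every $g\in\mathcal G$ is within $\epsilon$ of $\langle\phi,\theta\rangle$ for some $\|\theta\|\le C_0$.

**Example 1.** Bounded combinations of $s$ known features have $b=0$. Lipschitz functions of $d'$ bounded coordinates have $b=d'$. By Taylor's theorem, $\alpha$-Hölder functions of these coordinates have $b=d'/\alpha$.

**Definition 2 (split variation).** The MDPs have variation $(\Delta,\Delta_0)$ relative to $\mathcal G$ if there are maps $g_h^k:\mathcal Z\to\mathbb R^{p+1}$, with coordinates in $\mathcal G$, such that $\|g_h^{k+1}(z)-g_h^k(z)\|\le\Delta/K$ everywhere and $\sum_k\delta_k\le\Delta_0$, where
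$$\delta_k=\max_h\sup_z\Big[\big\|(f_h^{k+1}-g_h^{k+1})(z)-(f_h^k-g_h^k)(z)\big\|+\mathbb W_1\big(\nu_h^{k+1}(z),\nu_h^k(z)\big)\Big].$$
For an interval $I$, we write $\Delta_0(I)$ for the sum of the $\delta_k$ with $k,k+1\in I$.

This definition does not restrict the MDPs. If $0\in\mathcal G$, the choice $g=0$ gives $\Delta=0$ and $\Delta_0\le\Delta^{\rm r}+3\Delta^{\rm p}$, where $\Delta^{\rm r}$ and $\Delta^{\rm p}$ are the reward and transition variations of Domingues et al. (2021).

## 3 An Algorithm That Corrects Old Data

We now describe DiDVI, for difference-in-differences value iteration. It runs on an interval $I\subseteq[K]$ of episodes.

### 3.1 Signed Estimators for Changing MDPs

DiDVI receives a *design*. This is a partition of $\mathcal Z$ into cells, with $c(z)$ the cell of $z$, together with a *patch* $u(k,c)$ and a feature $\phi(k,c)\in[-1,1]^s$ for each episode and cell. Cells describe the static part of the MDP. Patches are space-time regions that describe the drift.

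Cells and patches are called *nodes*, and $N$ is their total number. Each node owns $s$ coordinates of $\mathbb R^{sN}$. An *edge* is a vector in $[-1,1]^{sN}$ supported on two designated nodes, its endpoints. Let $e_{k,c}$ be the edge equal to $(1,0,\dots,0)$ on $c$ and to $\phi(k,c)$ on $u(k,c)$.

**Definition 3 (misfit).** The design has misfit $\zeta$ if there are matrices $\Theta_h$ with entries in $[-K,K]$ and laws $\nu_{h,c}$ on $[-1,1]^p$ such that, for all $k\in I$, $h$ and $z$,
$$\|f_h^k(z)-\Theta_he_{k,c(z)}\|\le\zeta,\qquad \mathbb W_1\big(\nu_h^k(z),\nu_{h,c(z)}\big)\le\zeta .$$

If an edge is a signed combination of observed edges, the same combination of observations estimates its mean. The bias is controlled by the $\ell_1$ norm of the weights.

For a set $S$ of vectors, let $\mathrm{hull}(S)$ be the absolutely convex hull of $S$ and of the coordinate vectors scaled by $K^{-2}$. We say that $S$ *covers* $e$ if $e\in\Lambda\,\mathrm{hull}(S)$. A linear program then gives
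$$e=\sum_{e'\in S}w_{e'}e'+t,\qquad \sum|w_{e'}|\le\Lambda,\quad\|t\|_1\le\Lambda K^{-2}.\tag{1}$$
A sequence is *fresh* if no term is covered by its predecessors.

**Lemma 1 (vector-valued spanners).** There are explicit $\Lambda\lesssim1$ and $M\lesssim N$ such that, if $N\le K$, every fresh sequence of at most $K$ edges has length at most $M$.

For each step $h$ and level $j\ge0$, the algorithm keeps a list $S_{h,j}$ of *certified* edges, with values $\hat y(e)$. It also keeps $4^j$ *shelves* of samples $(e,Y)$. All are initially empty. The level $j_h^k(c)$ is the least $j$ such that $S_{h,j}$ does not cover $e_{k,c}$ at the start of episode $k$.

> **Algorithm 1: inserting a sample $(e,Y)$ at step $h$ and level $j$**
>
> 1. If some shelf does not cover $e$, put $(e,Y)$ on the first such shelf and stop.
> 2. Otherwise, on each shelf, write $e$ as in (1). Draw the sample $(e',Y')$ with probability $|w_{e'}|/\Lambda$, and nothing with the remaining probability. Remove the drawn sample. The shelf outputs $\Lambda\,\mathrm{sign}(w_{e'})Y'$, or $0$ if nothing was drawn.
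> 3. Append $e$ to $S_{h,j}$, with $\hat y(e)$ the average of the $4^j$ outputs.

Let $j=j_h^k(c)$. If $j\ge1$, write $e_{k,c}$ as in (1) over $S_{h,j-1}$. The estimate $\hat f_h^k(c)=(\hat r,\hat\mu)$ is $\sum w_{e'}\hat y(e')$, clipped to $[0,1]^{p+1}$. If $j=0$, the estimate is $0$.

### 3.2 Algorithm

To learn the noise, DiDVI keeps a list of residuals for each triple $(h,c,j)$. At $(k,h,c)$ it consults the list with $j=j_h^k(c)$. It uses the first $n=n_h^k(c)$ entries $\hat\xi_1,\dots,\hat\xi_n$, where $n$ is the largest power of two not exceeding the length of the list. For an empty list, $n=1$ and $\hat\xi_1=0$. The bonus is
$$\mathsf B_h^k(c)=\beta\sqrt\iota\,\big(2^{-j}+n^{-1/2}\big),\qquad\beta=6(H+L)\Lambda^2 .$$
For each multiplier $\lambda\ge1$, set $V_{H+1}^{k,\lambda}=0$ and, for $y\in\mathbb R^p$,
$$\begin{aligned}
Q_h^{k,\lambda}(c)&=\hat r+\frac1n\sum_{i=1}^nV_{h+1}^{k,\lambda}(\hat\mu+\hat\xi_i)+\lambda\mathsf B_h^k(c),\\
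V_h^{k,\lambda}(y)&=\min\Big\{H,\ \inf_{x\in\mathcal X}\Big[\max_aQ_h^{k,\lambda}(c(x,a))+L\|y-x\|\Big]\Big\}.
\end{aligned}\tag{2}$$
Every $V_h^{k,\lambda}$ is $L$-Lipschitz with values in $[0,H]$.

> **Algorithm 2: DiDVI.** In each episode $k\in I$:
>
> 1. Play the policy $\pi_k$ that, at step $h$, is greedy for $Q_h^{k,2h}$.
> 2. Independently draw a uniform step $h$ and a uniform mode, *mean* or *noise*. Let $c$ be the cell visited at that step, $Y=(\tilde r,x')$ the observation, and $j=j_h^k(c)$.
> 3. In mean mode, insert $(e_{k,c},Y)$ at step $h$ and level $j$. In noise mode, append $x'-\hat\mu_h^k(c)$ to the list $(h,c,j)$.
> 4. Discard the rest of the episode.

### 3.3 Theoretical guarantees

Later, several copies of DiDVI will share the episodes. We therefore let it act in each episode only with probability $\eta$, independently of the past. Its policy $\pi_k$, and hence $\mathrm{gap}_k$, is defined in every episode.

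**Theorem 1.** For a design with $N$ nodes and unknown misfit $\zeta$, with probability at least $1-K^{-4}$,
$$\sum_{k\in I}\mathrm{gap}_k\lesssim\eta^{-1}H^3(H+L)\big(\sqrt{N|I|}+\zeta|I|\big).$$

*Proof.* See Appendices B and C. Section 5 gives an outline.

The bound involves the number of cells *plus* the number of patches. A restarted method pays for the number of cells *times* the number of restarts.

For a length $m$, let $\epsilon_m=m^{-1/(d+2)}$. The *standard design* for $(m,\mathcal G)$ has cells of radius $\epsilon_m$, with centers $z_c$. Time is cut into blocks of $\lceil\epsilon_m^{-b-2}\rceil$ episodes. The patch $u(k,c)$ is the pair formed by the block of $k$ and the region of $z_c$ at accuracy $\epsilon_m$. The feature is $\phi(z_c)$.

**Corollary 1.** There is an explicit $\Gamma\lesssim\eta^{-1}H^3(H+L)$ with the following property. If $|I|\le m$ and $\Delta/K\le\epsilon_m^{b+3}$, the standard design gives, with probability at least $1-K^{-4}$,
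$$\sum_{k\in I}\mathrm{gap}_k\le\Gamma m\big(\epsilon_m+\Delta_0(I)\big).\tag{3}$$

*Proof.* Write $\epsilon=\epsilon_m$. There are at most $2\epsilon^{b-d}$ blocks, so $N\le3C_0\epsilon^{-d}=3C_0m\epsilon^2$.

Let $k_0=\min I$. For $z$ in cell $c$, the mean $f_h^k(z)$ is within $(L_r+L_p)\epsilon$ of $(f_h^k-g_h^k)(z_c)+g_h^k(z_c)$. The first summand is within $\Delta_0(I)$ of its value at $k_0$, which we take as the parameter of the cell. The second is within $\epsilon^{-b-2}\Delta/K\le\epsilon$ of its value at the start of the block. Definition 1 approximates that value within $\epsilon$.

With $\nu_{h,c}=\nu_h^{k_0}(z_c)$, we get $\zeta\le(2+L_r+2L_p)\epsilon+\Delta_0(I)$. The parameters are at most $C_0+1\le K$, unless $K$ is bounded and the claim is trivial. Now apply Theorem 1. ∎

## 4 Adapting to Unknown Variation

### 4.1 Using a Leader and Challengers

The learner is given classes $\mathcal G_1,\dots,\mathcal G_q$ with drift dimensions $b_1,\dots,b_q$. They may, for instance, list several smoothness orders or subsets of coordinates. The learner is not told which class fits, or how much the MDP changes.

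Let $J=\lfloor\log_2K\rfloor+2$. There are $J$ *slots*: one for a leader and one for each power of two $m\le K$. A *run* $(m,i)$ is a new copy of DiDVI with $\eta=1/J$ and the standard design for $(m,\mathcal G_i)$. It lasts $m$ episodes, or until episode $K$. Enlarge $\Gamma$ so that $\Gamma\ge JH\sqrt\iota$, and set
$$R_m=\Gamma m\epsilon_m,\qquad T_m=\Gamma K\epsilon_m .$$

> **Algorithm 3: Ada-DiDVI.** For $W=2^{\lfloor\log_2K\rfloor},\dots,2,1$, and for $i=1,\dots,q$, execute a *phase* with initial score $0$.
>
> 1. The *leader* consists of consecutive runs $(W,i)$.
> 2. For each power of two $m\le W$, cut time into intervals of length $m$ from the start of the phase. At the start of each, with probability $p_m=\epsilon_W/\epsilon_m$, launch a *challenger* run $(m,i')$ with $i'$ uniform in $[q]$.
> 3. In each episode, draw a uniform slot and let its run act. If the slot is vacant, play the leader's policy and discard the data.
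> 4. The *lead* of a challenger is $J$ times the reward collected in its slot minus $J$ times the reward collected in the leader's slot, both since its launch.
> 5. Stop a challenger whose lead falls below $-3R_m$. Stop a challenger whose lead reaches $2R_m$, and add $R_m/p_m$ to the score.
> 6. End the phase when the score reaches $(6J+\iota)T_W$.
>
> After the last phase, act arbitrarily.

### 4.2 Theoretical Guarantees & Optimality

**Theorem 2 (main result).** Suppose that the MDPs have variation $(\Delta,\Delta_0)$ relative to some $\mathcal G_i$, and let $b=b_i$. Then Ada-DiDVI satisfies
$$\mathbb E[\mathcal R(K)]\lesssim q^2H^3(H+L)\Big(K^{\frac{d+1}{d+2}}+\Delta^{\frac1{b+3}}K^{\frac{b+2}{b+3}}+\Delta_0^{\frac1{d+3}}K^{\frac{d+2}{d+3}}\Big).$$

*Proof.* See Appendix D.

The algorithm does not depend on the split, so the bound holds for the best one.

**Theorem 3 (lower bound).** Take $H=1$, a single state and $\mathcal A=[0,1]^d$. Let $\mathcal G$ be the unit $\alpha$-Hölder ball in the first $d'$ coordinates, where $\alpha\ge1$ and $1\le d'\le d$, so that $b=d'/\alpha$. For every algorithm and all $\Delta,\Delta_0\le K$, some 1-Lipschitz instance with variation $(\Delta,\Delta_0)$ has
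$$\mathbb E[\mathcal R(K)]\ge c_{d,\alpha}\Big(K^{\frac{d+1}{d+2}}+\Delta^{\frac1{b+3}}K^{\frac{b+2}{b+3}}+\Delta_0^{\frac1{d+3}}K^{\frac{d+2}{d+3}}\Big).$$
The same holds with $b=0$ for a class spanned by two features.

*Proof.* See Appendix E.

**Discussion** Table 1 lists the cost of gradual drift. For parametric drift it equals the cost in a two-armed bandit (Besbes et al., 2014).

| Drift | $b$ | Drift term |
|---|---|---|
| Lipschitz | $d$ | $K(\Delta/K)^{1/(d+3)}$ |
| Lipschitz in $d'$ coordinates | $d'$ | $K(\Delta/K)^{1/(d'+3)}$ |
| $\alpha$-Hölder on $[0,1]^d$ | $d/\alpha$ | $K(\Delta/K)^{\alpha/(d+3\alpha)}$ |
| Finitely many known features | $0$ | $\Delta^{1/3}K^{2/3}$ |

*Table 1: The second term of Theorem 2.*

The drift leaves the stationary exponent unchanged as long as $\Delta\le K^{(d-b-1)/(d+2)}$. For $d=10$ and $b=0$, this allows $\Delta=K^{3/4}$. The two bounds stated for KeRNS are already linear at $\Delta=K^{3/23}$.

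**Signed weights** Non-negative averages cannot reach this accuracy, even when the drift is one number.

**Proposition 1.** Let $H=1$, $\mathcal Z=[0,1]^d$ and $0<v\le1$, with Bernoulli rewards observed at fixed points $z_1,\dots,z_{k-1}$. Consider all means $r^t(z)=r_0(z)+g^t$ with $r_0$ 1-Lipschitz and $|g^{t+1}-g^t|\le v$. Suppose that $\sum_tw_t(z)\tilde r_t$, with fixed weights $w_t(z)\ge0$, estimates $r^k(z)$ with root mean squared error at most $\epsilon$ for every $z$ and all such means. Then $\epsilon\ge c_d\,v^{1/(d+3)}$.

*Proof.* See Appendix E.

## 5 Proof Outline

**Short representations** In an ordinary graph, an edge that closes a short cycle is a signed sum of a few other edges. This fails when nodes carry vectors, because consecutive edges measure different directions. In a minimal counterexample to Lemma 1, every direction has many nearly parallel ones and small sets of nodes expand. A short walk then carries any direction to a small set of nodes, up to an error of half its size. Iterating removes the error, and a determinant argument on the small set finishes the proof.

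**Concentration** The weights in (1) depend on visits made after the samples were collected. However, a sample affects no later episode while it sits on a shelf, and it is read only once. Hoeffding's inequality therefore applies.

**Increasing optimism** The computed values depend on the residuals in a complicated way. We compare them with ideal values $\bar V$ that depend only on clean noise samples and a short record of the run. Up to the misfit,
$$V^*\le\bar V^{1}\le V^{2}\le\bar V^{3}\le V^{4}\le\cdots .$$
The agent uses $V^{2h}$ at step $h$. An ideal function thus lies between the functions used at consecutive steps, and concentration is needed only for it.

**Adaptation** The score of a phase is an importance-weighted measure of the leader's regret. A poor leader is replaced before it costs much, and a well-tuned one is kept.

## 6 Conclusion

In a changing Lipschitz MDP, the dimension of the environment need only be paid for once. Gradual change costs what its own dimension dictates, and its size need not be known.

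Several limits remain. The bounds match only up to $K^{o(1)}$, and the dependence on $H$ is not optimized. The algorithm is a theoretical construction. The structured drift acts on mean rewards and mean next states and has bounded speed, so abrupt jumps and changes in the shape of the noise are charged to $\Delta_0$. We do not know whether a total-variation bound on $g$ would suffice, or whether adaptively chosen initial states can be handled.

# Appendix

## A Vector-valued spanners

Let $\ell=\lfloor\log_2K\rfloor+1$ and $\kappa=1/(2\ell)$. A sequence $a_1,a_2,\dots$ is *scattered* if $a_i-a_j\notin\kappa\,\mathrm{hull}(a_1,\dots,a_{i-1})$ for all $j<i$.

**Lemma 2.**

(a) In a sequence in $[-R,R]^D$ with $R\ge1$, all but at most $D\log_2(DRK^2)$ terms satisfy $a_i\in2D\,\mathrm{hull}(a_1,\dots,a_{i-1})$.

(b) A scattered sequence in $[-1,1]^s$ has length at most $Z=(8s\ell)^s\big(2+s\log_2(sK^2)\big)$.

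*Proof.* Let $\mathsf d_i$ be the largest absolute determinant of $D$ vectors chosen among $a_1,\dots,a_i$ and the scaled coordinate vectors. It is non-decreasing and lies in $[K^{-2D},(DR)^D]$. Suppose $i\ge i_0$ and $\mathsf d_i\le2\mathsf d_{i_0}$. By Cramer's rule, $a_i$ has coordinates in $[-2,2]$ in a basis attaining $\mathsf d_{i_0}$. Taking $i_0=i-1$ gives (a).

For (b), group the indices by $\lfloor\log_2\mathsf d_i\rfloor$. There are at most $2+s\log_2(sK^2)$ groups. In each group, use a maximizing basis for its first index, and cut $[-2,2]^s$ into $(8s\ell)^s$ cubes of side $\kappa/s$. Two terms in the same cube would violate scatteredness. ∎

**Proof of Lemma 1.** Set
$$\gamma=(\log_2K)^{-1/2},\qquad F=(8Z^2)^{1/\gamma},\qquad D=s\lceil F\ln(4K)\rceil,$$
$$m_0=\lfloor D\log_2(5\ell DK^2)\rfloor+1,\qquad\Lambda=14D\ell,\qquad M=2m_0(ZN)^{1+\gamma}.$$
Since $Z$ is polylogarithmic in $K$ and $N\le K$, we have $\Lambda\lesssim1$ and $M\lesssim N$.

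Let $E$ be a subsequence of the given fresh sequence. It is also fresh. An *end* of $E$ is a pair $(v,a)$, where $v$ is an endpoint of an edge of $E$ and $a\in\mathbb R^s$ is the component of that edge on $v$. We identify it with the vector of $\mathbb R^{sN}$ equal to $a$ on $v$ and zero elsewhere.

Let $\psi_v(E)$ be the greatest length of a scattered sequence of components of ends at $v$, taken in any order. Let $\Phi(E)=\sum_v\psi_v(E)$. Each $\psi_v$ is monotone in $E$ and at most $Z$. It therefore suffices to prove
$$|E|\le2m_0\Phi(E)^{1+\gamma}.\tag{4}$$

Suppose that $E$ violates (4) and has as few edges as possible. Put $\Phi=\Phi(E)$ and $\delta=2m_0\Phi^\gamma$. Let $n\le\Phi$ be the number of nodes incident to $E$, and ignore the other nodes.

*Step 1: deleting at most $\delta$ edges changes no $\psi_v$.* Otherwise minimality would give
$$|E|\le2m_0(\Phi-1)^{1+\gamma}+\delta\le2m_0\Phi^{1+\gamma}.$$

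*Step 2: every end has many parallel edges.* Let $E'$ be $E$ without its last $m_0$ edges. Let $\mathcal H_v\subset\mathbb R^s$ be the hull of the components of $E'$ at $v$. Call an edge of $E'$ incident to $v$ *parallel* to an end $(v,a)$ of $E$ if its component $a'$ at $v$ satisfies $a-a'\in\kappa\mathcal H_v$.

Suppose that some end $(v,a)$ has fewer than $\delta/2$ parallel edges. Delete them, together with the last $m_0\le\delta/2$ edges. By Step 1, the remaining edges still contain a scattered sequence at $v$ of length $\psi_v(E)$. Appending $a$ cannot leave it scattered. So $a-a'\in\kappa\mathcal H_v$ for one of its terms $a'$, which then comes from an undeleted parallel edge. This is a contradiction.

*Step 3: short walks reach many nodes.* From an end, a *move* follows a parallel edge to the opposite end of that edge. Fix a starting end, and let $S_t$ be the set of nodes reached in at most $t$ moves. By Step 2, at least $\delta|S_t|/4$ edges have both endpoints in $S_{t+1}$.

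Since $2^\ell>N$, some $t<\ell$ has $|S_{t+1}|<2|S_t|$. The set $S=S_{t+1}$ then contains at least $\delta|S|/8$ edges. If $|S|<n$, these form a proper subsequence of $E$, and minimality gives
$$\delta|S|/8\le2m_0(Z|S|)^{1+\gamma}.$$
Hence $|S|\ge\Phi/F\ge n/F$. The last bound also holds if $|S|=n$.

There are at most $2K$ ends. A sample of $\lceil F\ln(4K)\rceil$ independent uniform nodes misses the set reached from a given end with probability at most $1/(4K)$. So some such sample is reachable from every end in at most $\ell$ moves. Let $U$ be the span of its coordinates, so that $\dim U\le D$.

*Step 4: every edge is close to $U$.* Define the seminorm
$$[y]=\min\{t\ge0:\ y\in t\,\mathrm{hull}(E')+U\}.$$
It is finite because the hull has non-empty interior. Let $A$ be the largest seminorm of an end of $E$ or of a scaled coordinate vector. Every element of $\mathcal H_v$, placed on node $v$, has seminorm at most $A$.

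A move along $e'$ from $(v,a)$ to $(v',a'')$ gives the identity
$$(v,a)=e'-(v',a'')+(v,a-a'),\qquad[e']\le1,\quad[(v,a-a')]\le\kappa A .$$
After at most $\ell$ moves we reach an end that lies in $U$. Thus $A\le\ell+\ell\kappa A=\ell+A/2$, so $A\le2\ell$. Every edge of $E$ therefore has seminorm at most $4\ell$.

*Step 5: conclusion.* Write the last $m_0$ edges, in order, as $e_i=y_i+u_i$ with $y_i\in4\ell\,\mathrm{hull}(E')$ and $u_i\in U$. Then $\|u_i\|\le5\ell$. By Lemma 2(a), applied in $U$, some $u_i$ lies in $2D\,\mathrm{hull}(u_1,\dots,u_{i-1})$.

Let $\mathcal H$ be the hull of the predecessors of $e_i$. For $j<i$, we have $u_j=e_j-y_j\in5\ell\mathcal H$. Hence $e_i\in(4\ell+10D\ell)\mathcal H\subseteq\Lambda\mathcal H$, which contradicts freshness. ∎

## B Concentration

In proving Theorem 1, we may assume $N\le K$ and $\Lambda<K$, since the bound is otherwise trivial. The empty set then covers no $e_{k,c}$. A certification at level $j$ needs $4^j$ non-empty shelves, so fewer than $\iota$ levels are used.

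Each of the finitely many probabilistic statements in Appendices B and C fails with probability at most $K^{-5}$ when the constant in $\iota$ is large enough. Put $\zeta'=\zeta+1/K$. Let $\bar f_h^k(c)=(\bar r,\bar\mu)$ be $\Theta_he_{k,c}$ clipped to $[0,1]^{p+1}$.

**Lemma 3 (signed estimates).** With high probability, for all $k,h,c$ and $j=j_h^k(c)$,
$$\|\hat f_h^k(c)-\bar f_h^k(c)\|\le\varepsilon_j:=2\Lambda^2\big(\sqrt\iota\,2^{-j}+\zeta'\big).$$

*Proof.* The placement of a sample depends on its edge and not on $Y$. The rest of its episode is discarded, and future initial states are fixed. So the law of the algorithm's estimates is unchanged if each shelved $Y$ is generated only when it is drawn.

In this version, the $4^j$ outputs of a certification at level $j$ are conditionally independent and bounded by $\Lambda$. By (1) and Definition 3, each has conditional mean within $\Lambda\zeta'$ of $\Theta_he$. There are at most $K$ certifications. Hoeffding's inequality and a union bound give
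$$\|\hat y(e)-\Theta_he\|\le\Lambda\big(\sqrt\iota\,2^{-j}+\zeta'\big)\qquad\text{for all }e\in S_{h,j}.$$
Applying (1) over $S_{h,j-1}$ proves the claim for $j\ge1$, since clipping does not increase distances. The case $j=0$ is trivial. ∎

**Clean noise samples** For each list $(h,c,j)$, create an independent *stack* $\xi_1,\xi_2,\dots$ of i.i.d. draws from $\nu_{h,c}$. Suppose a transition from $z$ is to be recorded in this list. We generate its true noise $\xi'$ from the next unused stack entry, through an optimal coupling of $\nu_{h,c}$ and $\nu_h^k(z)$. Unused entries are independent of the past, so this does not change the law of the process. For an empty list, we use $0$ in place of $\xi_1$.

The distances $\|\xi_i'-\xi_i\|$ lie in $[0,2]$ and have conditional mean at most $\zeta$. Each residual in the list was computed at level $j$, so $\|\hat\xi_i-\xi_i'\|\le\varepsilon_j+\zeta$. By the Azuma–Hoeffding inequality, with high probability, every prefix in use satisfies
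$$\frac1n\sum_{i\le n}\|\hat\xi_i-\xi_i\|\le\varepsilon_j+2\zeta+\sqrt{\iota/n}.$$

**Good event** Put $\omega=\beta\zeta'$. The last display and Lemma 3 give, for every $L$-Lipschitz $V$ and all $k,h,c$,
$$\Big|\hat r+\frac1n\sum_iV(\hat\mu+\hat\xi_i)-\bar r-\frac1n\sum_iV(\bar\mu+\xi_i)\Big|\le\mathsf B_h^k(c)+\omega.\tag{5}$$
For every $z$ in cell $c$, Definition 3 gives
$$\Big|\bar r+\int V(\bar\mu+\xi)\,d\nu_{h,c}(\xi)-r_h^k(z)-P_h^kV(z)\Big|\le(1+2L)\zeta\le\omega.\tag{6}$$

Extend $V_{k,h}^*$ to $\mathbb R^p$ as $y\mapsto\min\{H,\inf_x[V_{k,h}^*(x)+L\|y-x\|]\}$. This function and $\bar\mu$ are deterministic. Hoeffding's inequality, with a union bound over $(k,h,c,j,n)$, gives with high probability
$$\int V_{k,h+1}^*(\bar\mu+\xi)\,d\nu_{h,c}(\xi)\le\frac1n\sum_iV_{k,h+1}^*(\bar\mu+\xi_i)+\mathsf B_h^k(c).\tag{7}$$
For an empty list, (7) holds because the bonus exceeds $H$.

## C Regret bound for DiDVI

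### C.1 Regret in terms of bonuses

Define $\bar Q^{k,\lambda}$ and $\bar V^{k,\lambda}$ by (2), with $(\bar r,\bar\mu,\xi_i)$ in place of $(\hat r,\hat\mu,\hat\xi_i)$ and the same bonuses.

The map from $Q$ to $V$ in (2) is monotone, and adding $t\ge0$ to $Q$ adds at most $t$ to $V$. Backward induction with (5), losing $\omega$ at each step, gives
$$Q_h^{k,\lambda}\le\bar Q_h^{k,\lambda+1}+H\omega,\qquad\bar V_h^{k,\lambda}\le V_h^{k,\lambda+1}+H\omega.\tag{8}$$
The same induction with (6) and (7) gives $V_{k,h}^*\le\bar V_h^{k,1}+H\omega$. Hence $V_{k,1}^*\le V_1^{k,2}+2H\omega$.

Define
$$D_h^k(c)=\Big|\frac1n\sum_i\bar V_{h+1}^{k,2h+1}(\bar\mu+\xi_i)-\int\bar V_{h+1}^{k,2h+1}(\bar\mu+\xi)\,d\nu_{h,c}(\xi)\Big|.$$
Let $z=(x,\pi_k(h,x))$ and $c=c(z)$. Using greediness, then (8), (6) and (8) again,
$$\begin{aligned}
V_h^{k,2h}(x)&\le Q_h^{k,2h}(c)\le\bar Q_h^{k,2h+1}(c)+H\omega\\
&\le r_h^k(z)+P_h^kV_{h+1}^{k,2h+2}(z)+(2h+1)\mathsf B_h^k(c)+D_h^k(c)+(2H+1)\omega .
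\end{aligned}$$
Summing in expectation along a trajectory of $\pi_k$ yields
$$\mathrm{gap}_k\le\sum_h\mathbb E^{\pi_k}\big[3H\mathsf B_h^k(c_h)+D_h^k(c_h)\big]+5H^2\omega.\tag{9}$$

Let $\chi^k$ be a function of the cell that is determined before episode $k$ and takes values in $[0,\chi_{\max}]$. A given step and mode is recorded with probability $\eta/(2H)$, independently of the cell visited. By the Azuma–Hoeffding inequality, with high probability,
$$\sum_{k\in I}\mathbb E^{\pi_k}[\chi^k(c_h)]\le\frac{2H}\eta\Big(\sum_{k\text{ recorded}}\chi^k(c_h^k)+\chi_{\max}\sqrt{\iota|I|}\Big).\tag{10}$$
We apply (10) to $2^{-j}$ in mean mode, and to $n^{-1/2}$ and $D_h^k$ in noise mode.

### C.2 Bounding the sum of bonuses

Fix $h$ and $j$. The list $S_{h,j}$ is fresh, and so is each shelf in order of arrival. By Lemma 1, there are at most $M$ certifications, at most $4^jM$ removed samples, and at most $4^jM$ samples left on the shelves. So at most $3\cdot4^jM$ samples are inserted at level $j$. The Cauchy–Schwarz inequality gives
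$$\sum_{\text{mean mode}}2^{-j}\le\sqrt{3\iota M|I|}.\tag{11}$$

Every noise-mode visit lengthens the list that it consults. A prefix of length $n$ therefore serves at most $n$ such visits, and an empty list serves at most one. There are at most $N\iota$ lists at step $h$, so $\sum1/n\le N\iota^2$ and
$$\sum_{\text{noise mode}}n^{-1/2}\le\iota\sqrt{N|I|}.\tag{12}$$

### C.3 Bounding the deviations

**Lemma 4.** With high probability, for every $h$,
$$\sum_{\text{noise mode}}D_h^k(c_h^k)\lesssim H^{3/2}\sqrt{N|I|}.$$

*Proof.* The *profile* of an execution lists the episode, step, cell and mode of each record that causes a certification or brings the length of a list to a power of two. It determines the certified edges at all times. It therefore determines all levels $j_h^k(c)$, all prefixes in use, and all bonuses. A profile has at most $H(\iota M+\iota^2N)$ entries, so the logarithm of the number of possible profiles is $\lesssim HN$.

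Fix a possible profile, and define $\bar V$ and $D$ from this profile and the stacks. We do not condition on the profile being the realized one. Fix $h$ and condition on the stacks of the later steps. The functions $\bar V_{h+1}^{k,\lambda}$ are now deterministic, while the stacks of step $h$ are still independent and i.i.d. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_{k,c}\sqrt{n_h^k(c)}\,D_h^k(c)\le H\sqrt\iota .$$

A *schedule* is a set of pairs $(k,c)$, at most one per episode, that uses each prefix of length $n$ at most $n$ times and each empty list at most once. Let $\Psi$ be the maximum of $\sum D_h^k(c)$ over all schedules. Every schedule satisfies (12), so $\mathbb E\Psi\le H\iota^{3/2}\sqrt{N|I|}$.

The variable $\Psi$ depends on at most $|I|$ stack entries. Each entry belongs to at most $\iota$ prefixes. Changing it changes the total contribution of each such prefix by at most $n\cdot H/n=H$. McDiarmid's inequality gives
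$$\mathbb P\big(\Psi>\mathbb E\Psi+H\iota\sqrt{|I|t}\big)\le e^{-2t}.$$
Take a union bound over steps and profiles. For the realized profile, the noise-mode visits form a schedule, which proves the lemma. ∎

**Proof of Theorem 1.** Insert (10), (11), (12) and Lemma 4 into (9):
$$\sum_{k\in I}\mathrm{gap}_k\lesssim\frac{H^2}\eta\big(H\beta+H^{3/2}\big)\sqrt{N|I|}+H^2\beta\big(\zeta|I|+1\big).$$
Since $\beta\lesssim H+L$, the theorem follows. ∎

## D Regret bound for Ada-DiDVI

Let $i^*$ be the index of the class in Theorem 2, and set
$$\epsilon_*=\max\big\{K^{-1/(d+2)},\ (\Delta/K)^{1/(b+3)},\ (\Delta_0/K)^{1/(d+3)}\big\}.$$
We may assume $\epsilon_*\le1$. Let $m_*\le K$ be the largest power of two with $\epsilon_{m_*}\ge\epsilon_*$, and let $T_*=T_{m_*}$. Then
$$T_*\le2\Gamma K\epsilon_*,\qquad\Gamma m_*\Delta_0\le T_* .\tag{13}$$
Corollary 1 applies to every run $(m,i^*)$ with $m\le m_*$.

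Fix a phase with $W\ge m_*$ and condition on the history before it. Since $m\epsilon_m^2$ is non-decreasing in $m$, every score increment satisfies $R_m/p_m\le R_W\le T_W$.

**Virtual runs** Imagine that the leader, and a challenger for every interval and class, are all executed to completion. They share the slot draws, and each acts on its own independent copy of the episodes. The real phase is obtained from these virtual runs and the launch variables, which are independent of them.

Let $G(I)$ be the sum of the leader's gaps on $I$. The increment of a lead lies in $[-JH,JH]$. Its conditional mean is the leader's gap minus the challenger's gap. Also $R_m\ge JH\sqrt{\iota m}$. Outside an event of probability $O(qK^{-2})$, which depends only on the virtual runs, the following hold:

- the bound (3) is valid for all runs $(m,i^*)$ with $m\le m_*$;
- at all times, each lead is within $R_m$ of the corresponding sum of gap differences.

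The exceptional event contributes $O(qH/K)$ to the expected regret. We now condition on virtual runs outside it.

**A well-tuned leader is kept** In the phase $(m_*,i^*)$, (3) and (13) bound the leader's total gap by $3T_*$. A challenger on $I$ can score only if $G(I)\ge R_m$, because its own gaps are non-negative. The score is thus at most a sum of independent variables in $[0,T_*]$, with total mean at most $\sum_IG(I)\le3JT_*$.

Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(\mathrm{score}/T_*)\le e^{6J}$. This phase therefore ends early with probability at most $e^{-\iota}$. It remains to bound the regret of each of the at most $qJ$ phases up to and including it.

**Cost of the challengers** Averaging over slots, the expected regret of the phase has two parts. One is the leader's total gap. The other is $1/J$ times the excess gaps of the challengers while they are active. The stopping rule bounds each excess by $3R_m+JH+R_m\le5R_m$. The second part is therefore at most
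$$\frac1J\sum_{m\le W}\frac{2K}m\,p_m\cdot5R_m\le10T_W\le10T_* .$$

**Cost of the leader** Consider the intervals of nominal length $m\le m_*$. Call $I$ *bad* if $G(I)\ge5R_m$, and *calm* if $\Delta_0(I)\le\epsilon_m$. No interval of length one is bad.

Start from the intervals of length $m_*$ and repeatedly halve the bad ones. Each final interval is either a non-bad initial interval or a non-bad half of a bad one. The leader's total gap in the phase is therefore at most
$$10T_*+10\sum_{I\text{ bad}}R_m,\tag{14}$$
where the sum is over the intervals that start during the phase.

An interval that is not calm has $R_m\le\Gamma m\Delta_0(I)$. By (13), such intervals contribute at most $2\Gamma m_*\Delta_0\le2T_*$ to the sum in (14).

Now let $I$ be bad and calm. The virtual challenger $(m,i^*)$ on $I$ has total gap at most $2R_m$. Its lead never falls below $-3R_m$, and it reaches $2R_m$ by the end of $I$. This challenger is launched with probability $p_m/q$, independently of whether the phase reaches the start of $I$.

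Hence the expected contribution of bad and calm intervals is $q$ times the expected sum of $R_m/p_m$ over those on which this challenger is launched. Those that end before the last episode of the phase have already scored, so they total less than $(6J+\iota)T_W$. At most $J$ others contain the last episode. The expected contribution is thus at most $q(7J+\iota)T_*$.

**Proof of Theorem 2.** Each of the $qJ$ phases costs $O(q\iota T_*)$ in expectation. By (13), $\mathbb E[\mathcal R(K)]\lesssim q^2\Gamma K\epsilon_*$, which is the claim. ∎

## E Lower bounds

**Proof of Theorem 3.** We use the hidden-peak argument, repeated over time as in Besbes et al. (2014).

Fix a smooth bump supported inside the unit cube of $\mathbb R^{d'}$, with values in $[0,1]$ and maximum $1$. For small $\epsilon$, cut $[0,1]^{d'}$ into
$$A=\max\{2,\lfloor c\,\epsilon^{-1/\alpha}\rfloor\}^{d'}\ge c'\epsilon^{-b}$$
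equal cubes. Let $\varphi_i$ be the bump rescaled to cube $i$. For small $c$, each $\epsilon\varphi_i$ is 1-Lipschitz and belongs to $\mathcal G$.

Consider $T$ episodes with Bernoulli rewards of mean $\frac12+a_t\epsilon\varphi_i$, where $a_t\in[0,1]$ and $i$ is uniform. Compare them with rewards of constant mean $\frac12$. By the chain rule, the Kullback–Leibler divergence of the constant model from model $i$, averaged over $i$, is at most $4T\epsilon^2/A$.

Suppose $T\epsilon^2\le A/32$. By Pinsker's inequality, each action lies in cube $i$ with probability at most $1/A+1/4\le3/4$. Every episode with $a_t=1$ then has expected regret at least $\epsilon/4$.

*First term.* Use this construction with $\alpha=1$, $d'=d$, $T=K$, $a_t=1$ and $\epsilon=c_0K^{-1/(d+2)}$, for a small constant $c_0$. The instance is stationary and its regret is at least $K\epsilon/4$.

*Second term.* We may assume that it exceeds the first. Let
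$$v=\Delta/K,\qquad\epsilon=c_0v^{1/(b+3)},\qquad B=\lceil\epsilon/v\rceil .$$
For small $c_0$, we have $3B\le3(c_0K+1)\le K$ and $3B\epsilon^2\le3c_0^{b+3}\epsilon^{-b}+3\epsilon^2\le A/32$.

Use cycles of $T=3B$ episodes, with an independent index $i$ in each and
$$a_t=\min\{1,\ t/B,\ (3B-t)/B\},\qquad0\le t<3B.$$
The drift belongs to $\mathcal G$ and has speed at most $v$, so the variation is $(\Delta,0)$. Each full cycle costs at least $B\epsilon/4$, for a total of at least $K\epsilon/24$. For $b=0$, use $A=2$ fixed bumps as the features.

*Third term.* Repeat the last construction with $\alpha=1$, $d'=d$ and $v=\Delta_0/K$, and take $g=0$ in Definition 2.

The largest of the three terms is at least a third of their sum. ∎

**Proof of Proposition 1.** We may assume $\epsilon\le1/32$. Fix $z$. The constant mean $1/4$ gives
$$\Big|\sum_tw_t-1\Big|\le4\epsilon,\qquad\frac3{16}\sum_tw_t^2\le\epsilon^2 .$$
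Comparing it with the means $r^t(z')=\frac14+\frac14\|z'-z\|+\min\{\frac14,v(k-t)\}$ gives
$$\sum_tw_t\Big(\tfrac14\|z_t-z\|+\min\{\tfrac14,v(k-t)\}\Big)\le2\epsilon .$$
The samples with $\|z_t-z\|\le32\epsilon$ and $k-t\le8\epsilon/v$ therefore carry weight at least $1/2$. By the Cauchy–Schwarz inequality, there are at least $3/(64\epsilon^2)$ of them. Averaged over a uniform $z$, their number is at most $(8\epsilon/v)(64\epsilon)^d$. Hence $\epsilon\ge c_d\,v^{1/(d+3)}$. ∎
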